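# Analytic Branches of Perturbation Maps in Semialgebraic Vector Optimization: A Finite-Order Criterion for Weak Minima and Undecidability for Pareto Minima

Claude

*Autonomous unpublished manuscript*

**Abstract** Higher-order sensitivity analysis gives conditions on the Taylor coefficients of a minimum that moves with a parameter. We ask when these conditions guarantee that such a branch of minima exists. First, we extend Artin's strong approximation theorem from polynomial equations to semialgebraic set-valued maps with closed values. Second, for a semialgebraic feasible map with closed values and a solid semialgebraic ordering cone, we characterize the $m$-jets of local analytic branches of weak minima by variational sets of one computable finite order, taken along arcs. No convexity, uniqueness, domination property or constraint qualification is assumed. Consequently, a smooth branch of weak minima exists iff an analytic one does, and this is decidable for rational data. For Pareto minima, existence is undecidable, with two parameters for analytic branches and with three for smooth ones. Finally, we treat constrained polynomial problems. The criterion, without computability, survives analytic dependence on the parameter, but fails for data analytic in the decision variables.

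**Keywords** Vector optimization · Sensitivity analysis · Perturbation maps · Variational sets · Artin approximation · Undecidability

**Mathematics Subject Classification:** 90C31, 90C29, 49J53, 14P20, 13B40

## 1 Introduction

The classical sensitivity theorem of nonlinear programming [1] proves that a minimizer moves smoothly with the parameter, and then computes its derivatives. It rests on the implicit function theorem and so needs nondegeneracy. In vector optimization, minima form sets, and one differentiates set-valued maps instead. Contingent derivatives of perturbation maps were studied in [2–4]. Anh and Khanh [5] treated all orders by means of the variational sets of [6]. Under domination and proto-differentiability assumptions, they identified the variational sets of the weak perturbation map with the weak minima of those of the feasible map. They also showed that the key inclusion fails for Pareto minima. Recent second-order formulas for solution maps rely on metric regularity and an error bound [7].

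These formulas describe sequences of minima. They leave open the first half of the classical theorem: is a formally admissible expansion the expansion of an actual smooth family of minima, defined for all nearby parameters?

For polynomial equations, the answer is the strong approximation theorem of Greenberg [8] in one parameter and Artin [9] in several; see also [10–12]. An approximate solution of sufficiently high order agrees, to a prescribed order, with an exact analytic solution. Optimality, however, involves inequalities and quantifiers. Slack variables do not remove the inequalities, since a nonnegative analytic germ need not be a sum of squares.

The closest other results that we know concern special maps. For a single-valued semialgebraic function, a fixed finite order of differentiability implies analyticity [13]. Finite-order formal solvability of linear equations yields semialgebraic $C^m$ solutions, with a loss of order, in the setting of [14]. Linear inequalities in one parameter are treated in [15, 16]. The values of a perturbation map are in general neither points nor convex sets.

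Our aim is to answer the question for semialgebraic problems in finite dimensions, with any number of parameters. Let $F$ be a semialgebraic feasible map with closed values, and let $K$ be a semialgebraic ordering cone with nonempty interior. We prove that for every $m$ there is a computable order $N$ with the following property. A polynomial is the $m$-jet of an analytic branch of weak minima iff it extends to an $N$-jet whose $N$th coefficient along each arc $\gamma$ of parameters satisfies

$$v_N\in V^N_\gamma(F)\cap \mathrm{WMin}_K V^N_\gamma(F+K).$$

Here $V^N_\gamma$ is the variational set along $\gamma$. Thus a necessary condition of the type found in [5] becomes sufficient after a finite loss of order. Behind this is an approximation theorem for all closed-valued semialgebraic maps, which we have not found in the literature.

The gap between weak and Pareto minima observed in [5] turns out to be very wide. The jets of analytic branches of weak minima form a semialgebraic set. In contrast, every recursively enumerable set of integers is the set of values of a first derivative of the analytic Pareto branches through a point, for some two-parameter semialgebraic problem.

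Several ideas are borrowed. Ultraproducts were applied to strong approximation in [17]. The passage between signs, formal arcs and algebraic identities belongs to the real algebra of local rings [18]. Our encoding of the integers adapts Denef's use of elliptic curves [19], and Example 5.1 is built on Gabrielov's divergent series [20].

Sect. 2 collects the known results that we use. The approximation theorems are proved in Sect. 3. In Sect. 4, we derive the criterion for weak minima and the negative results for Pareto minima. Sect. 5 deals with solutions of constrained problems, and Sect. 6 contains final comments.

## 2 Preliminaries

All norms are Euclidean, and $\mathrm{dist}(y,\emptyset)=+\infty$. Throughout, $K\subseteq\mathbb R^n$ is a pointed closed convex cone with $\mathrm{int}K\ne\emptyset$. For $A\subseteq\mathbb R^n$, put

$$\mathrm{Min}_KA=A\setminus(A+(K\setminus\{0\})),\qquad \mathrm{WMin}_KA=A\setminus(A+\mathrm{int}K).$$

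A *branch* of $\Phi:\mathbb R^p\rightrightarrows\mathbb R^n$ at $u_0$ is a map $y$ with $y(u)\in\Phi(u)$ for all $u$ near $u_0$. The $m$-jet $j^my$ of a map or formal series is its Taylor polynomial of order $m$ at $u_0$. We write $J^m(\Phi,u_0)$ for the set of $m$-jets of analytic branches. A function that is $o(\|u-u_0\|^N)$ is understood to vanish at $u_0$. In proofs we translate $u_0$ to $0$.

A set in $\mathbb R^k$ is *semialgebraic of complexity at most $d$* iff $k\le d$ and it is given by a Boolean combination of sign conditions on at most $d$ polynomials of degree at most $d$. The same terms are applied to a map through its graph. We use the Tarski–Seidenberg theory freely [21]. Quantifiers can be eliminated effectively, first-order sentences with rational coefficients are decidable, and first-order statements persist under extension of real closed fields.

Let $R$ be a real closed field. We denote by $R_t$ the real closed field of Puiseux series over $R$, with $t$ positive and infinitesimal. Take polynomials $\pi,b,a_1,\dots,a_n\in R[u,w]$, where $w$ is one variable, such that

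$$\pi(0,0)=0,\qquad \partial_w\pi(0,0)\ne0,\qquad b(0,0)\ne0.$$

Let $w(u)$ be the small root of $\pi(u,w)=0$. We call $y(u)=a(u,w(u))/b(u,w(u))$ a *Nash germ*. It has *degree at most $N$* iff all these polynomials can be chosen of degree at most $N$. Real Nash germs are analytic.

Each Taylor coefficient of $y$ is a rational function of the coefficients of $\pi,a,b$. Hence one can quantify, in a first-order formula, over Nash germs of bounded degree, and refer to their jets and to their values for small $u$. A polynomial identity satisfied by the Taylor series of $y$ holds for all small $u$, because the local ring of $\{\pi=0\}$ at the origin embeds in its completion.

**Theorem 2.1**

(i) ([9]) *If a finite polynomial system $\mathcal H(u,Z)=0$ over $R$ has a solution $\hat Z$ with components in $R[[u]]$, then for every $m$ it has a Nash solution with the same $m$-jet.*

(ii) ([22]) *If moreover $R=\mathbb R$, it has a $C^\infty$ solution near $0$ with Taylor series $\hat Z$.*

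(iii) ([10, 11], see [12]) *Let $\mathcal H(u,Z',Z'')=0$ be a finite system, polynomial in $Z''$, whose coefficients are convergent real power series in $(u,Z')$. For every $k$ there is $k'$ such that each real formal series $(Z',Z'')$ with $Z'(0)=0$, solving the system up to order $k'$, has the same $k$-jet as a convergent solution.*

In (i), Artin obtains a solution in the henselization of $R[u]_{(u)}$. It has the above form by the local structure theorem for étale algebras [23].

**Theorem 2.2** (Positivstellensatz, [21, Proposition 4.4.1]) *Let $q_1,\dots,q_s$ belong to a commutative ring $A$, let $\sigma\in\{-1,0,1\}^s$, and put $J=\{i:\sigma_i\ne0\}$. Suppose that no homomorphism from $A$ to a real closed field gives the $q_i$ the signs $\sigma_i$. Then, for some integers $e_i\ge0$ and finitely many $g_{I,k},h_i\in A$,*

$$\prod_{i\in J}q_i^{2e_i}+\sum_{I\subseteq J}\Big(\sum_k g_{I,k}^2\Big)\prod_{i\in I}\sigma_iq_i+\sum_{i\notin J}h_iq_i=0.\tag{1}$$

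## 3 Variational Sets and Branches of Set-Valued Maps

An *arc* at $u_0$ is an analytic germ $\gamma:(\mathbb R,0)\to(\mathbb R^p,u_0)$, possibly constant.

**Definition 3.1** Let $\Phi:\mathbb R^p\rightrightarrows\mathbb R^n$ and $N\ge1$. Let $P:\mathbb R^p\to\mathbb R^n$ be a polynomial map, and write $P(\gamma(t))=v_0+tv_1+t^2v_2+\cdots$.

(i) The $N$th-order *variational set of $\Phi$ along $\gamma$*, relative to $P$, is the Kuratowski–Painlevé upper limit

$$V^N_\gamma(\Phi,P)=\operatorname*{Limsup}_{t\to0^+}\frac1{t^N}\big(\Phi(\gamma(t))-v_0-tv_1-\cdots-t^{N-1}v_{N-1}\big).$$

(ii) $P$ is *$N$-tangent* to $\Phi$ at $u_0$ iff $v_N\in V^N_\gamma(\Phi,P)$ for every Nash arc $\gamma$ at $u_0$ of degree at most $N$.

The inclusion in (ii) means that

$$\liminf_{t\to0^+}\ t^{-N}\,\mathrm{dist}\big(P(\gamma(t)),\Phi(\gamma(t))\big)=0.\tag{2}$$

So $N$-tangency depends only on $j^NP$ and implies tangency of all lower orders. It holds whenever $\mathrm{dist}(P(u),\Phi(u))=o(\|u-u_0\|^N)$.

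**Remark 3.1** In the variational set of type 1 of [5, 6], the parameter tends to $u_0$ independently of $t$. Here the two are tied by an arc. Some such tie is necessary for our question. The maps $u\mapsto\{u\}$ and $u\mapsto\{u^{1/3}\}$ have the same variational sets in the sense of [6] at the origin, but only the first has a differentiable branch.

We first work over a real closed field $R$. A *formal arc* is an element of $(tR[[t]])^p$. A series $\hat y\in R[[u]]^n$ is a *formal branch* of a semialgebraic map $\Phi$ iff $\hat y(\gamma)\in\Phi(\gamma)$ holds over $R_t$ for every formal arc $\gamma$. The following curve selection lemma is known [18]. We include a proof because we need nonarchimedean $R$.

**Lemma 3.1** *Let $f_1,\dots,f_s\in R[[u]]$, and let $\alpha$ be a homomorphism from $R[[u]]$ to a real closed field. Then there is a formal arc $\gamma$ with $\mathrm{sign}f_i(\gamma)=\mathrm{sign}\,\alpha(f_i)$ for all $i$.*

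*Proof* We use induction on $p$. For $p=0$, the claim holds because $R$ has only one ordering.

A unit of $R[[u]]$ is its constant term times the square of a unit. It therefore has the same sign under $\alpha$ and along every formal arc. Discard the zero series and make a linear change of variables. By Weierstrass preparation, we may assume that the $f_i$ are distinguished polynomials in $u_p$ over $R[[u']]$, where $u'=(u_1,\dots,u_{p-1})$.

Put $\sigma_i=\mathrm{sign}\,\alpha(f_i)$. By quantifier elimination, the existence of $z$ with $\mathrm{sign}f_i(u',z)=\sigma_i$ for all $i$ is determined by the signs of finitely many elements of $R[[u']]$. Under $\alpha$ such a $z$ exists, namely $\alpha(u_p)$. By induction, there are a formal arc $\gamma'$ and $z\in R_t$ with $\mathrm{sign}f_i(\gamma',z)=\sigma_i$.

All roots of the $f_i(\gamma',\cdot)$ have positive order in $t$. If $z$ does not, replace it by $(\mathrm{sign}\,z)t^\varepsilon$, where $\varepsilon>0$ is rational and smaller than the orders of all the roots. No root is crossed, so the signs are unchanged. Replacing $t$ by a suitable power of $t$ makes $(\gamma',z)$ a formal arc. □

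**Proposition 3.1** *Let $\hat y$ be a formal branch of a semialgebraic map $\Phi$ over $R$. For every $m$, $\Phi$ has a Nash branch $y$ with $j^my=j^m\hat y$. If $R=\mathbb R$, it also has a $C^\infty$ branch with Taylor series $\hat y$.*

*Proof* Let the graph of $\Phi$ be given by a Boolean formula in the signs of polynomials $q_1,\dots,q_s\in R[u,y]$. Call a sign vector *forbidden* iff it makes the formula false.

No formal arc gives the series $q_i(u,\hat y(u))$ a forbidden sign vector. By Lemma 3.1, no homomorphism to a real closed field does. Theorem 2.2 provides, for each forbidden $\sigma$, an identity (1) in $R[[u]]$.

Regard these finitely many identities as one polynomial system, with unknowns $y$ and all the $g_{I,k}$ and $h_i$. Theorem 2.1(i), or (ii), gives a solution with the required jet, or Taylor series. The identities then hold at every small $u$. At a point where the $q_i(u,y(u))$ had a forbidden sign vector, the left side of the corresponding identity would be positive. Hence $y(u)\in\Phi(u)$. □

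Closedness enters only in the next step. It makes every failure visible at a finite order.

**Lemma 3.2** *Let $\Phi$ be semialgebraic over $R$ with closed values, and suppose that $\hat y\in R[[u]]^n$ is not a formal branch. Then there are an integer $e\ge1$ and a Nash germ $\gamma$ in one variable over $R$, with $\gamma(0)=0$, such that $Q=j^e\hat y$ satisfies*

$$\mathrm{dist}\big(Q(\gamma(\tau)),\Phi(\gamma(\tau))\big)\ge\tau^e\quad\text{for all small }\tau>0.\tag{3}$$

*Proof* Take a formal arc $\hat\gamma$ with $\hat y(\hat\gamma)\notin\Phi(\hat\gamma)$. Having closed values is a first-order property, so it persists over $R_t$. Hence $\mathrm{dist}(\hat y(\hat\gamma),\Phi(\hat\gamma))\ge2t^e$ for some integer $e\ge1$. The series $\hat y(\hat\gamma)-Q(\hat\gamma)$ has order greater than $e$. Therefore $\mathrm{dist}(Q(\hat\gamma),\Phi(\hat\gamma))\ge t^e$.

Consider the semialgebraic map

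$$\Psi(\tau)=\{u:\ \tau\le0\ \text{ or }\ \mathrm{dist}(Q(u),\Phi(u))\ge\tau^e\}.$$

Substituting a positive element of $tR[[t]]$ for $t$ preserves the signs of power series. So $\hat\gamma$ is a formal branch of $\Psi$. Apply Proposition 3.1 to $\Psi$ with $m=0$. □

**Theorem 3.1** *There is a computable function $N(d,m)\ge\max\{m,1\}$ with the following property. Let $\Phi_1,\dots,\Phi_r:\mathbb R^p\rightrightarrows\mathbb R^n$, with $r\le d$, have closed values and be semialgebraic of complexity at most $d$. Let $\Phi=\bigcap_j\Phi_j$ and $u_0\in\mathbb R^p$.*

(i) *If a polynomial map $P$ is $N(d,m)$-tangent at $u_0$ to each $\Phi_j$, then $\Phi$ has a Nash branch $y$ of degree at most $N(d,m)$ with $j^my=j^mP$.*

(ii) *If $\hat y$ is a formal series at $u_0$ and $j^N\hat y$ is $N$-tangent to each $\Phi_j$ for all $N$, then $\hat y$ is the Taylor series of a $C^\infty$ branch of $\Phi$.*

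*Proof* (i) Fix $d$ and $m$. For $N\ge\max\{m,1\}$, let $(\mathrm A_N)$ be assertion (i) with $N$ in place of $N(d,m)$. In $(\mathrm A_N)$ we may restrict $P$ to degree at most $N$. Up to equivalence, only finitely many Boolean formulas occur in descriptions of complexity at most $d$. So $(\mathrm A_N)$ is a first-order sentence, and its truth is decidable. It suffices to show that some $(\mathrm A_N)$ is true, for the first such $N$ can then be found by search.

Suppose that all are false, and choose counterexamples $(\Phi_{j,N})_j$, $P_N$. For $N$ in an infinite set, the dimensions, the number $r$ and the Boolean formulas are the same. Take a nonprincipal ultrafilter on this set, and let $R$ be the corresponding ultrapower of $\mathbb R$. Below, "almost all" refers to this ultrafilter.

By Łoś's theorem, $R$ is real closed, and the coefficients describing the $\Phi_{j,N}$ define semialgebraic maps $\Phi_j^*$ over $R$ with closed values. The coefficients of the $P_N$, taken monomial by monomial, define $\hat y\in R[[u]]^n$.

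We claim that $\hat y$ is a formal branch of each $\Phi^*_j$. Otherwise, Lemma 3.2 gives $e$ and a Nash germ, of some degree $k$, satisfying (3). The existence of such a germ is a first-order statement about the coefficients of $\Phi^*_j$ and $j^e\hat y$. So, for almost all $N$, a real Nash arc $\gamma_N$ of degree at most $k$ satisfies (3) for $j^eP_N$ and $\Phi_{j,N}$. Since $(P_N-j^eP_N)(\gamma_N(\tau))=O(\tau^{e+1})$, we get

$$\mathrm{dist}\big(P_N(\gamma_N(\tau)),\Phi_{j,N}(\gamma_N(\tau))\big)\ge\tau^e/2$$

for small $\tau>0$. This contradicts (2) when $N\ge\max\{e,k\}$, and proves the claim.

By Proposition 3.1, $\bigcap_j\Phi_j^*$ has a Nash branch, of some degree $k'$, with $m$-jet $j^m\hat y$. This statement is again first-order. Hence, for almost all $N$, $\bigcap_j\Phi_{j,N}$ has a real Nash branch of degree at most $k'$ with $m$-jet $j^mP_N$. For $N\ge k'$ this contradicts the choice of the counterexamples.

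(ii) Lemma 3.2 with $R=\mathbb R$ shows in the same way that $\hat y$ is a formal branch of each $\Phi_j$. Apply the last assertion of Proposition 3.1. □

If we give up uniformity, the dependence on the parameter need only be analytic.

**Theorem 3.2** *Let $\Phi_j(u)=\Psi_j(\theta(u))$, $j=1,\dots,r$, where the $\Psi_j$ are semialgebraic with closed values and $\theta$ is analytic near $u_0$. For every $m$ there is $N$ such that each polynomial map satisfying (2), for all $\Phi_j$ and all arcs at $u_0$, has the same $m$-jet as an analytic branch of $\bigcap_j\Phi_j$.*

*Proof* Take counterexamples $P_N$ for all $N$, and form $R$ and $\hat y$ as above. We use the following descent. Suppose that a system as in Theorem 2.1(iii) has a formal solution $\hat Z$ over $R$, represented coefficientwise by real series $Z_N$. For any $k'$, almost all $Z_N$ solve the system up to order $k'$. So, for any $k$, almost all $Z_N$ have the $k$-jet of a convergent real solution.

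Suppose that $\eta=\hat y(\gamma)\notin\Psi_j(\theta(\gamma))$ for some formal arc $\gamma$ over $R$. By closedness, $\mathrm{dist}(\eta,\Psi_j(\theta(\gamma)))\ge t^e$ for some $e\ge1$. By quantifier elimination, this inequality is determined by the signs of finitely many series $h_i(t,\theta(\gamma),\eta)$, where the $h_i$ are real polynomials.

Apply descent to those equations $h_i=0$ that hold, with unknowns $(\gamma,\eta)$. Choose $k$ larger than $e$ and than the orders of the nonzero series. For almost all $N$ we obtain real analytic $\gamma_N,\eta_N$ giving the same signs, with $\eta_N=P_N\circ\gamma_N+O(t^{e+1})$. This contradicts (2) for $N\ge e$.

Thus no formal arc gives a forbidden sign vector to the series $q_i(\theta(u),\hat y(u))$, where the $q_i$ describe $\bigcap_j\Psi_j$. As in Proposition 3.1, we obtain identities (1) in $R[[u]]$. Descent with $k=m$ gives, for almost all $N$, a convergent solution of these identities with $j^my=j^mP_N$. This $y$ is an analytic branch, a contradiction. □

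**Example 3.1** (a loss of order is unavoidable) Let $p=1$, let $k\ge1$ be an integer, and let $\Phi(u)=\{z\in\mathbb R^2:z_2^3=z_1^{3k+1}\}$. Take $P(u)=(u^m,0)$, where $3$ does not divide $m$. Then $\mathrm{dist}(P(u),\Phi(u))\le|u|^{m(k+1/3)}$, so $P$ is $km$-tangent to $\Phi$ at $0$. However, the order of a nonzero first component of an analytic branch is divisible by $3$. Hence $P\notin J^m(\Phi,0)$.

## 4 Branches of Perturbation Maps

For $F:\mathbb R^p\rightrightarrows\mathbb R^n$, the perturbation map and the weak perturbation map are

$$G(u)=\mathrm{Min}_KF(u),\qquad S(u)=\mathrm{WMin}_KF(u).$$

Put $T_F(u)=\mathbb R^n\setminus(F(u)+\mathrm{int}K)$. This map always has closed values, and $S=F\cap T_F$. Tangency to $T_F$ can be read from the profile map $F+K$. The second half of the next proof follows [5, Proposition 4.1].

**Lemma 4.1** *For any $F$, any polynomial map $P$ and any arc $\gamma$,*

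$$(v_N-\mathrm{int}K)\cap V^N_\gamma(F+K,P)=\emptyset\iff \mathrm{dist}\big(P(\gamma(t)),T_F(\gamma(t))\big)=o(t^N)\ \text{ as }t\to0^+.$$

*Proof* Assume the left side and let $k\in\mathrm{int}K$. For all small $t>0$, the point $P(\gamma(t))-t^Nk$ lies outside $F(\gamma(t))+K$, and hence in $T_F(\gamma(t))$. Since $k$ can be arbitrarily small, the right side follows.

Conversely, take $z(t)\in T_F(\gamma(t))$ with $z(t)=P(\gamma(t))+o(t^N)$. Suppose that $v\in V^N_\gamma(F+K,P)$ and $v_N-v\in\mathrm{int}K$. There are $t_i\to0^+$ and $y_i\in F(\gamma(t_i))+K$ with $t_i^{-N}(z(t_i)-y_i)\to v_N-v$. Then $z(t_i)\in F(\gamma(t_i))+\mathrm{int}K$ for large $i$, a contradiction. □

**Definition 4.1** $\mathcal A^N(F,u_0)$ is the set of polynomial maps $P$ of degree at most $N$ such that

$$v_N\in V^N_\gamma(F,P)\cap\mathrm{WMin}_KV^N_\gamma(F+K,P)\tag{4}$$

for every Nash arc $\gamma$ at $u_0$ of degree at most $N$.

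**Theorem 4.1** *There is a computable function $N_0(d,m)$ with the following property. Let $F$ have closed values, and let $F$ and $K$ be semialgebraic of complexity at most $d$. For $u_0\in\mathbb R^p$, $N\ge N_0(d,m)$ and a polynomial map $Q$, the following are equivalent:*

(i) *$Q=j^mP$ for some $P\in\mathcal A^N(F,u_0)$;*

(ii) *$Q$ is the $m$-jet of a Nash branch of $S$ of degree at most $N_0(d,m)$;*

(iii) *$Q$ is the $m$-jet of a branch of $S$ having a Taylor expansion of order $N$ at the single point $u_0$.*

*In particular, the $C^N$, $C^\infty$ and analytic branches of $S$ have the same $m$-jets, and*

$$J^m(S,u_0)=j^m\mathcal A^N(F,u_0).\tag{5}$$

*Moreover, a formal series $\hat y$ is the Taylor series of a $C^\infty$ branch of $S$ iff $j^k\hat y\in\mathcal A^k(F,u_0)$ for all $k\ge1$.*

*Proof* Effective quantifier elimination gives a bound $d'\ge\max\{d,2\}$, computable from $d$, for the complexity of $T_F$. Put $N_0(d,m)=N(d',m)$.

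If $P\in\mathcal A^N(F,u_0)$, then $P$ is $N$-tangent to $F$ and, by Lemma 4.1, to $T_F$. So (i) implies (ii) by Theorem 3.1(i). Clearly (ii) implies (iii).

Let $y(u)=P(u)+o(\|u-u_0\|^N)$ be a branch of $S$, with $\deg P\le N$. Along any arc, the distances from $P$ to $F$ and to $T_F$ are $o(t^N)$. The first estimate gives $v_N\in V^N_\gamma(F,P)\subseteq V^N_\gamma(F+K,P)$. The second gives weak minimality by Lemma 4.1. Thus (iii) implies (i).

The last argument is valid at every order. Together with Theorem 3.1(ii), it gives the assertion on formal series. □

**Corollary 4.1** *Under the assumptions of Theorem 4.1, the set $\{(u_0,Q):Q\in J^m(S,u_0)\}$ is semialgebraic. If $F$ and $K$ are defined over $\mathbb Q$, a description of this set can be computed. In particular, it is then decidable whether a $C^\infty$, or equivalently analytic, branch of $S$ passes through a given rational point.*

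*Proof* The right side of (5) is given by a first-order formula that can be written down from the data. For the last claim take $m=0$. □

With one parameter the loss of order is at most linear, as in Greenberg's theorem for equations.

**Proposition 4.1** *Under the assumptions of Theorem 4.1, let $p=1$. Let $\beta(m)$ be the least $N\ge\max\{m,1\}$ for which (5) holds. Then there are positive integers $a,b$ with $\beta(m+a)=\beta(m)+b$ for all large $m$.*

*Proof* Let $\delta(u,y)$ be the larger of $\mathrm{dist}(y,F(u))$ and $\mathrm{dist}(y,T_F(u))$. Semialgebraic functions of one variable have one-sided limits. Using the arcs $0$ and $\pm t$ and Lemma 4.1, we see that a polynomial $P$ of degree at most $N$ lies in $\mathcal A^N(F,0)$ iff $\delta(u,P(u))=o(|u|^N)$.

The valued field $\mathbb R((t))$ has two orderings. Both are definable, since their nonnegative elements are those of the form $f^2+tg^2$ and $f^2-tg^2$, respectively. Write the semialgebraic conditions below without quantifiers. For $y\in\mathbb R[[t]]^n$:

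- $j^Ny\in\mathcal A^N(F,0)$ iff $y(0)\in S(0)$ and, in both orderings, $\delta(t,y)\le|\varepsilon|$ for every series $\varepsilon$ of order $N$;
- $y$ is a formal branch of $S$ iff $y(0)\in S(0)$ and $y\in S(t)$ in both orderings.

By the second item and Proposition 3.1, $J^m(S,0)$ is the set of $m$-jets of formal branches. So the graph of $\beta$ is definable, with parameters, in the valued field $\mathbb R((t))$.

By quantifier elimination for henselian fields [24], every such subset of $\mathbb Z^2$ is definable in Presburger arithmetic. Hence $\beta$ is eventually affine on each residue class modulo some $a$. Since $\beta$ is nondecreasing and unbounded, the slopes are equal and positive. □

**Example 4.1** (the profile map is needed in (4)) Let $p=1$, $K=\mathbb R^2_+$ and $F(u)=\{(0,0),(-|u|,-|u|^3)\}$. For $P=0$, every $V^N_\gamma(F,P)$ at $u_0=0$ contains $0$ and lies in $\mathbb R\times\{0\}$. So $0\in\mathrm{WMin}_KV^N_\gamma(F,P)$ for all $N$ and $\gamma$. But $S(u)=\{(-|u|,-|u|^3)\}$ has no differentiable branch at $0$.

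We turn to Pareto minima, with $K$ a nonnegative orthant. The following construction is used three times. Let $\Gamma$ be a semialgebraic map with closed graph and bounded range, such that $0\in\Gamma(u)$ for all $u$. Denote by $a$ the last coordinate of $z\in\Gamma(u)$. For a continuous semialgebraic function $\rho\ge0$ with $\rho(0)=0$, put

$$F(u)=\{(z,-z,w):\ z\in\Gamma(u),\ aw=0,\ |w|\le\rho(u)\}.\tag{6}$$

Then $F$ has closed graph and nonempty compact values. Two points of $F(u)$ are comparable only if they have the same $z$. Hence a point of $F(u)$ lies in $G(u)$ iff

$$\text{either}\quad a\ne0,\ w=0,\qquad\text{or}\quad a=0,\ w=-\rho(u).\tag{7}$$

**Example 4.2** (a smooth Pareto branch without an analytic one) Let $p=1$, $\rho(u)=|u|$ and $\Gamma(u)=\{(b,a)\in[-1,1]^2:b=a|u|\}$. Then $a=\exp(-1/u^2)$, $b=a|u|$, $w=0$ is a $C^\infty$ branch of $G$ at $0$. For an analytic branch, $b=a|u|$ forces $a\equiv0$. Then $w=-|u|$, which is impossible.

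Much more can go wrong. We need a variant of Denef's construction [19]. Let $\mathcal R$ be the ring of real rational functions with no pole in $[0,1]$.

**Lemma 4.2** *The values $Y(0)$, over all solutions $Y,Z\in\mathcal R$ of*

$$(1-t^2)Y^2=Z-t^2Z^3,\tag{8}$$

*are exactly the integers.*

*Proof* Let $\mathcal E$ be the elliptic curve $s^2=t-t^3$, with origin $O=(0,0)$. Identify $\mathcal E$ with $\mathbb C/\Lambda$ by integrating the invariant form $\omega=dt/s$.

Let $Y,Z$ solve (8) with $Y(0)\ne0$, and put $X=tZ$. Then $X'(0)=Z(0)=Y(0)^2$, and $\psi(t,s)=(X(t),sY(t))$ extends to a nonconstant holomorphic self-map of $\mathcal E$ fixing $O$. So $\psi$ is multiplication by some $\lambda$ with $\lambda\Lambda\subseteq\Lambda$. The relation $\psi^*\omega=\lambda\omega$ reads $X'=\lambda Y$, and hence $\lambda=Y(0)$. A real number preserving a lattice is an integer.

Conversely, $Y=Z=0$ gives the value $0$. Let $\nu\ne0$ be an integer. Multiplication by $\nu$ is defined over $\mathbb R$ and commutes with the inversion $(t,s)\mapsto(t,-s)$. It thus has the form $(X(t),sY(t))$, with real rational $X,Y$ such that $X(0)=0$ and $X'=\nu Y$.

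This map preserves the real component through $O$, which is the oval over $[0,1]$. So $X$, $Y$ and $Z=X/t$ belong to $\mathcal R$, and (8) holds. The map is unramified and $s$ is a local coordinate at $O$, so $Y(0)\neq0$. By the first part, $Y(0)=\nu$. □

**Theorem 4.2** *Consider semialgebraic maps $F:\mathbb R^p\rightrightarrows\mathbb R^n$ defined over $\mathbb Q$, with closed graph and nonempty compact values, and let $K=\mathbb R^n_+$.*

(i) *For every recursively enumerable set $E\subseteq\mathbb Z$ there is such a map, with $p=2$ and some $n$, for which*

$$E=\Big\{\frac{\partial y_1}{\partial u_1}(0):\ y\text{ is an analytic branch of }G\text{ at }0,\ y(0)=0\Big\}.$$

(ii) *For $p=2$, it is undecidable whether $G$ has an analytic branch through $(0,0)$.*

(iii) *For $p=3$, it is undecidable whether $G$ has a $C^\infty$ branch through $(0,0)$.*

*Proof* (i) By the Davis–Putnam–Robinson–Matiyasevich theorem [25], there is an integer polynomial $\Delta$ with $E=\{\nu_1:\nu\in\mathbb Z^k,\ \Delta(\nu)=0\}$. Let

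$$\Omega=\{u:0<u_2<u_1\},\qquad\rho(u)=\max\{0,\min\{u_2,u_1-u_2\}\}.$$

Thus $\rho$ is positive exactly on $\Omega$. Write $z=(x,b,c,\mu,a)\in[-1,1]^{3k+2}$, with $x,b,c\in\mathbb R^k$. For $u\notin\Omega$, let $\Gamma(u)$ be the whole cube. For $u\in\Omega$, put $t=u_2/u_1$ and define $\Gamma(u)$ by the following conditions, for $i=1,\dots,k$:

$$u_1^2(b_i^2+c_i^2)\le\mu^2a^2,\qquad a\,\Delta(x/u_1)=0,\tag{9}$$

$$(1-t^2)\,a\,(ax_i/u_1+tb_i)^2=a^2c_i-t^2c_i^3.\tag{10}$$

Since $\Omega$ is open, $\Gamma$ has closed graph. Define $F$ by (6), so that $y_1=x_1$.

Take an analytic branch of $G$ vanishing at $0$. Since $\rho$ is not analytic, (7) shows that $a\not\equiv0$. Let $a^{(\ell)}$ be its lowest nonzero homogeneous part, of degree $\ell$. As $\mu(0)=0$, we have $|\mu|\le Mu_1$ on $\Omega$ near $0$, for some $M$. There (9) gives $|b_i|,|c_i|\le M|a|$. Hence $b_i$ and $c_i$ have order at least $\ell$.

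For all but finitely many $t\in(0,1)$, the quotients $b_i/a$ and $c_i/a$ therefore converge, as $u\to0$ along the ray $u_2=tu_1$, to

$$W_i(t)=\frac{b_i^{(\ell)}(1,t)}{a^{(\ell)}(1,t)},\qquad Z_i(t)=\frac{c_i^{(\ell)}(1,t)}{a^{(\ell)}(1,t)}.$$

These functions are bounded by $M$ on $(0,1)$, so they belong to $\mathcal R$. Divide (10) by $a^3$ and pass to the limit. We find that $Z_i$ and

$$Y_i(t)=\partial_1x_i(0)+t\,\partial_2x_i(0)+tW_i(t)$$

solve (8). By Lemma 4.2, $\nu=\partial_1x(0)\in\mathbb Z^k$. Likewise, (9) gives $\Delta(\nu+t\,\partial_2x(0))=0$ for infinitely many $t$, and so $\Delta(\nu)=0$. Thus $\nu_1\in E$.

Conversely, let $\nu\in\mathbb Z^k$ and $\Delta(\nu)=0$. Take solutions $Y_i,Z_i\in\mathcal R$ of (8) with $Y_i(0)=\nu_i$, and put $W_i=(Y_i-\nu_i)/t\in\mathcal R$. Write $W_i=B_i/A$ and $Z_i=C_i/A$ with polynomials $A,B_i,C_i$, where $A$ has no zero in $[0,1]$. Choose $\ell$ larger than all their degrees, and $M$ with $W_i^2+Z_i^2\le M^2$ on $[0,1]$. With $t=u_2/u_1$, set

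$$x=u_1\nu,\quad b_i=u_1^\ell B_i(t),\quad c_i=u_1^\ell C_i(t),\quad\mu=Mu_1,\quad a=u_1^\ell A(t),\quad w=0.$$

These are polynomials in $u$ vanishing at $0$. On $\Omega$ they satisfy (9), (10) and $a\ne0$. Outside $\Omega$ we have $\rho=0$. By (7), they form a branch of $G$, and its derivative in question is $\nu_1$.

(ii) The map in (i) is computable from $\Delta$. It has an analytic Pareto branch through $(0,0)$ iff $\Delta$ has an integer zero, and this is undecidable [25].

(iii) Fix a compact rational polyhedron $L\subseteq\mathbb R^k$ whose fundamental group has unsolvable word problem [26]. Choose a rational $\delta>0$ such that the closed $\delta$-neighborhood $L_\delta$ retracts onto $L$. From a word one computes an edge loop $\ell:\mathbb S^1\to L$, semialgebraic over $\mathbb Q$.

Write $u'=(u_1,u_2)$, and let $\Gamma(u)$ consist of all $(x,a)$ with $|a|\le1$, $x\in aL_\delta$ and

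$$\|x-a\,\ell(u'/\|u'\|)\|\le\delta|a|\quad\text{if }|u_3|<\|u'\|.$$

Define $F$ by (6) with $\rho(u)=\|u\|$.

For a smooth branch of $G$, the function $w/\|u\|$ is continuous on a punctured ball and takes values in $\{0,-1\}$. It is therefore constant. The constant is $0$, since $w$ is differentiable at the origin. So $a\ne0$ on the punctured ball, and $x/a$ maps a small sphere into $L_\delta$. Its restriction to the equator is linearly homotopic to $\ell$ within $L_\delta$. Hence $\ell$ is contractible in $L_\delta$, and so in $L$.

Conversely, let $\ell$ be contractible. Then $\ell(u'/\|u'\|)$ extends from the band $|u_3|\le\|u'\|$ to a continuous map $\mathbb S^2\to L$. Let $\eta$ be a smooth map uniformly within $\delta$ of this extension. Then $a=\exp(-1/\|u\|^2)$, $x=a\,\eta(u/\|u\|)$, $w=0$ defines a smooth branch of $G$ through $(0,0)$. So such a branch exists iff the word is trivial. □

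**Remark 4.1** Finite-order contingent derivatives and variational sets of semialgebraic maps are semialgebraic, and so are their sets of minima. The case $E=\mathbb Z$ therefore shows that no first-order formula in such objects describes the derivatives of analytic Pareto branches in general.

The difficulty disappears for uniformly proper minima. Weak minima with respect to $K_\varepsilon=\{y:y_i+\varepsilon\sum_jy_j\ge0\text{ for all }i\}$, $\varepsilon>0$, are proper Pareto minima for $\mathbb R^n_+$. The complexity of $K_\varepsilon$ is bounded independently of $\varepsilon$. So (5) holds with one $N$ for all these cones.

## 5 Applications to Constrained Polynomial Vector Optimization

Let $f:\mathbb R^l\times\mathbb R^p\to\mathbb R^n$ and $g:\mathbb R^l\times\mathbb R^p\to\mathbb R^s$ be polynomial maps. Let $D\subseteq\mathbb R^s$ be closed, and let $D$ and $K$ be semialgebraic. Consider the problem

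$$\mathrm{WMin}_K\ f(x,u)\quad\text{subject to}\quad x\in X(u):=\{x:g(x,u)\in D\}.\tag{11}$$

Put $H(u)=f(X(u),u)$; this set need not be closed. The weak solution map is

$$\Sigma(u)=\{x\in X(u):f(x,u)\in\mathrm{WMin}_KH(u)\}.$$

For a polynomial map $\xi:\mathbb R^p\to\mathbb R^l$, write $f_\xi(u)=f(\xi(u),u)$ and $g_\xi(u)=g(\xi(u),u)$. Given an arc $\gamma$, let $v_N$ and $w_N$ be the $N$th Taylor coefficients of $f_\xi\circ\gamma$ and $g_\xi\circ\gamma$. We regard $D$ as a constant map, so its variational sets are its higher-order contingent sets.

**Theorem 5.1** *For every $m$ there is $N\ge m$, computable from $m$ and a bound on the complexity of $f,g,D,K$, such that the following holds at every $u_0$. A polynomial map is the $m$-jet of an analytic, or equivalently $C^N$, branch of $\Sigma$ iff it equals $j^m\xi$ for a polynomial map $\xi$ satisfying*

$$w_N\in V^N_\gamma(D,g_\xi),\qquad(v_N-\mathrm{int}K)\cap V^N_\gamma(H+K,f_\xi)=\emptyset\tag{12}$$

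*along every Nash arc at $u_0$ of degree at most $N$.*

*Proof* Define three maps with closed values in the space of triples $(x,y,z)$ by

$$\Phi_1(u)=\{y=f(x,u),\ z=g(x,u)\},\qquad\Phi_2(u)=\{z\in D\},\qquad\Phi_3(u)=\{y\in T_H(u)\}.$$

Their complexity is computably bounded. Let $N$ be given by Theorem 3.1.

Assume (12). The polynomial map $(\xi,f_\xi,g_\xi)$ is a branch of $\Phi_1$. It is $N$-tangent to $\Phi_2$, and by Lemma 4.1 to $\Phi_3$. Theorem 3.1 gives a Nash branch of the intersection with the same $m$-jet. Its first component is a branch of $\Sigma$.

Conversely, let $\xi$ be the $N$-jet of a $C^N$ branch of $\Sigma$. Then $\mathrm{dist}(g_\xi(u),D)$ and $\mathrm{dist}(f_\xi(u),T_H(u))$ are $o(\|u-u_0\|^N)$. By Lemma 4.1, (12) follows. □

For ordinary inequality constraints, this gives a test in terms of residuals alone.

**Corollary 5.1** *Let $K=\mathbb R^n_+$ and $D=-\mathbb R^s_+$, and let $N$ be as in Theorem 5.1. Suppose that a polynomial map $\xi$ and a constant $C\ge0$ satisfy, for all $u$ near $u_0$:*

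(i) *$g_j(\xi(u),u)\le C\|u-u_0\|^{N+1}$ for all $j$;*

(ii) *no $x\in X(u)$ has $f_i(x,u)<f_i(\xi(u),u)-C\|u-u_0\|^{N+1}$ for all $i$.*

*Then (11) has an analytic branch of exact weak solutions at $u_0$ with $m$-jet $j^m\xi$.*

*Proof* Condition (i) gives the first part of (12). Condition (ii) says that $f_\xi(u)-C\|u-u_0\|^{N+1}(1,\dots,1)\in T_H(u)$. Lemma 4.1 gives the second part. □

Even feasibility of the perturbed problems is part of the conclusion. For $n=1$, we obtain a criterion for analytic branches of global minimizers of an arbitrarily degenerate polynomial program.

**Remark 5.1** (i) Let the data depend on $u$ through an analytic map $\theta(u)$. The proofs of (5) and Theorem 5.1 remain valid with Theorem 3.2 in place of Theorem 3.1, and with $f_\xi,g_\xi$ replaced by their $N$-jets. One then tests all arcs, and $N$ depends on the data and $u_0$, with no claim of computability.

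(ii) For Pareto solution maps, the conclusions of Theorem 4.2 already hold with two objectives. Indeed, minimize $(-a^2,a^2+w)$ over the pairs $(z,w)$ allowed in (6). The Pareto solutions are again exactly those satisfying (7).

**Example 5.1** (algebraic dependence on the decision variables is needed) Following [20], let $\varphi(s,\tau)=(s,s\tau,s\tau e^\tau)$ and

$$P_k(u)=k!\Big(u_1^{k-1}u_3-\sum_{i=0}^{k-1}\frac{u_1^{k-1-i}u_2^{i+1}}{i!}\Big),\qquad k\ge1.$$

Then $|P_k(\varphi(s,\tau))|\le|s|^k|\tau|^{k+1}e^{|\tau|}$, also for complex $s,\tau$. So $h=\sum_kP_k\circ\varphi$ is analytic for $|s\tau|<1$, and $|h|<1/2$ on $B=[-1/2,1/2]^2$. The value $h(s,\tau)$ depends only on $\varphi(s,\tau)$.

With $K=\mathbb R^2_+$ and $u\in\mathbb R^3$, minimize

$$(z,-z)-\lambda(z-h(s,\tau))^2(1,1)$$

subject to $|z|\le1/2$, $0\le\lambda\le1$, $(s,\tau)\in B$ and $\lambda(u-\varphi(s,\tau))=0$. Let $S$ be the weak perturbation map.

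For $u$ outside the nowhere dense set $\varphi(B)$, $S(u)$ is the segment $\{(z,-z):|z|\le1/2\}$. For $u=\varphi(s,\tau)$, the only point of this segment in $S(u)$ is the one with $z=h(s,\tau)$. The other points are dominated by taking $\lambda=1$. Dominating this one would require $|z-h|<\lambda(z-h)^2$, which is impossible for $|z-h|\le1$.

Put $z_N=P_1+\cdots+P_N$. The estimate above gives

$$\mathrm{dist}\big((z_N(u),-z_N(u)),S(u)\big)=O(\|u\|^{N+1}).$$

So (4) holds at every order at $u_0=0$, and so does (12), with the decision $(z,\lambda,s,\tau)=(z_N,0,0,0)$.

By density, an analytic branch of $S$ at $0$ would have the form $(z(u),-z(u))$, and then $z\circ\varphi=h$ near $0$. Compare powers of $s$ and use the algebraic independence of $\tau$ and $\tau e^\tau$. This shows that the homogeneous part of $z$ of degree $k$ is $P_k$. But $P_k(1,0,1)=k!$, so the series diverges. Hence neither $S$ nor $\Sigma$ has an analytic branch at $0$.

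## 6 Conclusion

For semialgebraic vector problems with closed feasible sets and a solid ordering cone, variational sets along arcs give a complete description of the local smooth branches of weak minima. One computable order determines their $m$-jets, and all orders together determine their Taylor series. For Pareto minima, existence of analytic branches with two parameters, and of smooth branches with three, is undecidable.

The positive results are local in the parameter. With several parameters, the required order is obtained by a terminating search, and we have no explicit bound for it. Finding usable bounds for particular classes of problems remains open.
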